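\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\dd}{{\bf d}_2}
\newcommand{\HH}{{\bf H}}
\newcommand{\e}{\varepsilon}

\title[A critical growth exponent in the Wasserstein space]{The critical growth exponent for the long-time behavior of strictly convex Hamilton--Jacobi equations in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider first-order Hamilton--Jacobi equations in $\mathcal P_2(\T^d)$. The Hamiltonian is strictly convex in $p$, satisfies the local Lipschitz condition of Bayraktar and Zitridis (so it grows at most quadratically), and grows at least like $|p|^q$ with $q>1$. We show that, for $d\ge2$, the critical exponent for long-time convergence is $q=4/3$. If $d\ge2$ and $q<4/3$, or if $d\ge4$ and $q=4/3$, we construct a mean field control problem in this class for which $U(t,m)-\lambda t$ oscillates forever, although every $N$-particle approximation converges. If $q>4/3$, or if $d=1$, we prove that $U(t,m)-\lambda t$ converges uniformly for all Lipschitz initial data.
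\end{abstract}

\maketitle

\section{Introduction}

Let $\PP$ be the set of probability measures on $\T^d=\R^d/\mathbb Z^d$, with the $2$-Wasserstein distance $\dd$. Given $H\colon\T^d\times\R^d\times\PP\to\R$ and $G\colon\PP\to\R$, we study the equation
\begin{equation}\label{HJB}\tag{HJB}
\begin{cases}
\partial_tU+\int_{\T^d}H\big(x,D_mU(t,m,x),m\big)\,m(dx)=0,&(t,m)\in(0,+\infty)\times\PP,\\
U(0,m)=G(m),&m\in\PP,
\end{cases}
\end{equation}
together with its ergodic problem
\begin{equation}\label{E}
\lambda+\int_{\T^d}H\big(x,D_mV(m,x),m\big)\,m(dx)=0,\qquad m\in\PP.
\end{equation}
We ask how fast a strictly convex Hamiltonian must grow in $p$ in order to guarantee that
\begin{equation}\label{LT}
\lim_{t\to+\infty}\sup_{m\in\PP}|U(t,m)-\lambda t-V(m)|=0
\end{equation}
for some solution $(\lambda,V)$ of \eqref{E}.

\subsection{Long-time behavior in finite dimensions}
For $\partial_tu+H(x,Du)=0$ on a torus, the rate of growth plays no role. Coercivity is enough to solve the ergodic problem, by Lions--Papanicolaou--Varadhan \cite{LPV}. The first convergence results are due to Namah--Roquejoffre \cite{NR} and Fathi \cite{F}. After the works of Barles--Souganidis \cite{BS} and Davini--Siconolfi \cite{DS}, it is known that $u-\lambda t$ converges uniformly whenever $H$ is continuous, coercive and strictly convex in $p$. Strictness cannot be dropped: if $d=1$ and $H(p)=p$ near the origin, there are travelling waves $g(x-t)$; see \cite{BS}.

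\subsection{The problem in the Wasserstein space}
Weak KAM theory on $\PP$ was developed, for Lagrangians of quadratic type, by Gangbo--Tudorascu \cite{GT1,GT2} and Gomes--Nurbekyan \cite{GN}. Cardaliaguet--Masoero \cite{CM} obtained long-time convergence in the presence of idiosyncratic noise.

The closest work to ours is that of Bayraktar--Zitridis \cite{BZ}. They prove \eqref{LT} for Hamiltonians with quadratic upper and lower bounds that satisfy an integral form (i-SCA) of the Barles--Souganidis condition. This class contains the strongly convex Hamiltonians with such bounds, and some non-convex ones. They also give an example of non-convergence, which is posed over $\R^d$ and is inherited from a single particle.

The comparison principle needs no lower bound on $H$ (see \cite{CL} and, for recent results, \cite{BL}). Moreover, any bound $H\ge c|p|^q-C$ with $q>1$ makes the solutions equicontinuous on the compact space $\PP$. One might therefore expect strict convexity to imply \eqref{LT} for every $q>1$.

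\subsection{Our results}
This expectation is false. We keep the Lipschitz assumptions of \cite{BZ}, assume strict convexity, and replace the quadratic lower bound by one of order $q\in(1,2]$. Theorems \ref{counter} and \ref{conv} answer the question of whether \eqref{LT} holds for all such $H$ and $G$ as follows.
\begin{center}
\begin{tabular}{c|ccc}
&$1<q<4/3$&$q=4/3$&$4/3<q\le2$\\ \hline
$d=1$&yes&yes&yes\\
$d=2,3$&no&not settled here&yes\\
$d\ge4$&no&no&yes
\end{tabular}
\end{center}
The counterexamples have the form $H_0(p)-F(m)$, where $H_0$ is smooth with positive definite Hessian and $F$ is Lipschitz. All of their particle approximations converge as $t\to+\infty$. To our knowledge, these are the first examples in which \eqref{LT} fails over the torus for a strictly convex superlinear Hamiltonian.

The obstruction is that energy can concentrate on a vanishing fraction of very fast particles. This is reminiscent of the singular minimizers of Ball--Mizel \cite{BM} and of the gap conditions for functionals with non-standard growth \cite{M}, although we use no result from these theories.

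\subsection{Organization of the paper}
Section \ref{sec:main} contains the assumptions, the two theorems and the idea behind the exponent $4/3$. Section \ref{sec:visc} establishes well-posedness for all $q>1$. The counterexample is built in Section \ref{sec:counter}, and convergence is proved in Section \ref{sec:conv}.

\subsection{Notation}
We set $q'=q/(q-1)$. On the torus, $|x-y|$ is the geodesic distance. For $\bm x=(x^1,\dots,x^N)$, we denote its empirical measure by $m_{\bm x}$. We write
\[
\langle a_i\rangle=\frac1N\sum_{i=1}^Na_i,\qquad\|\bm z\|_r=\langle|z^i|^r\rangle^{1/r}.
\]

Let $\mathcal H=L^2(\Omega;\R^d)$, where $\Omega$ is a standard atomless probability space, and let $\mathcal L(X)\in\PP$ be the law of $X$ modulo $\mathbb Z^d$. The lift of $\Phi\colon\PP\to\R$ is $\widehat\Phi(X)=\Phi(\mathcal L(X))$, and $\widehat H(X,P)=\mathbb E[H(X,P,\mathcal L(X))]$.

We call $\Phi$ of class $C^1$ if its lift is continuously Fr\'echet differentiable. The size of $D_m\Phi(m,\cdot)$ is always measured in $L^2(m;\R^d)$. For smooth $f$, the map $m\mapsto\int f\,dm$ is $C^1$ with derivative $Df$. A \emph{polynomial} on $\PP$ is a real polynomial in finitely many real Fourier coefficients of $m$. Polynomials are $C^1$ and $\dd$-Lipschitz, and they are dense in $C(\PP)$ by the Stone--Weierstrass theorem.

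\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}
Let $q\in(1,2]$. We say that $H$ satisfies $(\mathrm A_q)$ if the following hold for some $C_H,c_H,k_0>0$ and all values of the variables:
\begin{enumerate}
\item $|H(x,p,m)-H(\bar x,\bar p,\bar m)|\le C_H(1+|p|+|\bar p|)\big(|x-\bar x|+|p-\bar p|+\dd(m,\bar m)\big)$;
\item $H(x,p,m)\ge c_H|p|^q-k_0$;
\item $p\mapsto H(x,p,m)$ is strictly convex.
\end{enumerate}
Condition (1) is Assumption (A1)(1) of \cite{BZ}, and it implies $H\le C(1+|p|^2)$. Throughout, $G$ is $\dd$-Lipschitz. Under these assumptions, \eqref{HJB} has a unique solution $U$, and \eqref{E} has a continuous solution for exactly one constant $\lambda$ (Proposition \ref{wp}).

\subsection{Main results}

\begin{theorem}\label{counter}
Suppose that $d\ge2$ and $1<q<4/3$, or that $d\ge4$ and $q=4/3$. There exist $H_0\in C^\infty(\R^d)$ with $0<D^2H_0\le2\,\mathrm{Id}$, a $\dd$-Lipschitz function $F$, and $m_0\in\PP$ such that $H(x,p,m)=H_0(p)-F(m)$ satisfies $(\mathrm A_q)$ and has the following property. For every $\eta>0$ there is a polynomial $G$ for which
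\begin{equation}\label{osc}
\Big|U(t,m_0)-\lambda t-\frac{\cos2\pi t}{4\pi}\Big|\le\eta\qquad\text{for all }t\ge0.
\end{equation}
In particular, \eqref{LT} fails when $\eta<1/(4\pi)$.
\end{theorem}

\begin{theorem}\label{conv}
Let $H$ satisfy $(\mathrm A_q)$ and let $G$ be $\dd$-Lipschitz. Suppose that $q>4/3$ or that $d=1$. Then \eqref{LT} holds for a solution $V$ of \eqref{E} which is $\dd$-H\"older continuous with exponent $2/q'$.
\end{theorem}

\begin{remark}
(i) In Theorem \ref{counter}, the $N$-particle Hamiltonian $\langle H_0(Np^i)\rangle-F(m_{\bm x})$ is continuous, coercive and strictly convex. By \cite{DS}, each particle problem converges as $t\to+\infty$ after its linear drift is removed. The oscillation persists only in the mean field limit.

(ii) Both theorems concern the convex, or mean field control, case of \cite{BZ}. Condition (i-SCA) is not assumed in Theorem \ref{conv} and is not claimed in Theorem \ref{counter}.
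\end{remark}

\subsection{Outline of the proofs}
The exponent comes from the following count. A group of particles of mass $\e$ moving at speed $n$ has kinetic cost at least of order $\e n^2$. If the group stops, a $\dd$-Lipschitz potential changes by $O(\sqrt\e)$. The motion can thus be optimal only if $\e\lesssim n^{-4}$. On the other hand, $(\mathrm A_q)$ allows a momentum of order $n^{q'-1}$ at speed $n$. The group can then carry an energy of order
\[
\e\,n^{q'}\approx n^{q'-4},
\]
which tends to zero as $n\to\infty$ exactly when $q>4/3$.

For Theorem \ref{conv}, we turn this count into a higher integrability estimate for the energy, uniformly in the number of particles. This yields the asymptotic monotonicity property used in \cite{BS,BZ}.

For Theorem \ref{counter}, we let infinitely many atoms rotate on parallel circles with speeds $n_k\to\infty$. Their total energy falls short of the critical level $-\lambda$ by a fixed amount $E>0$. For an action-minimizing periodic orbit of a finite-dimensional Tonelli system, this cannot happen \cite{C}. We make $H_0$ almost affine on a long interval of momenta corresponding to each speed $n_k$. Arbitrarily light atoms can then store any energy $\alpha\in[0,2]$ with almost no change of speed. The choice $\alpha=E$ gives a stationary subsolution, and letting $\alpha$ vary around $E$ gives a travelling wave.

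\section{Viscosity solutions}\label{sec:visc}

In this section $H$ satisfies $(\mathrm A_q)$ for some $q\in(1,2]$.

\subsection{Definitions}
\begin{definition}
A continuous $U\colon[0,+\infty)\times\PP\to\R$ is an \emph{$L$-viscosity subsolution} of the equation in \eqref{HJB} if, for every $\Phi\in C^1((0,+\infty)\times\mathcal H)$, we have $\partial_t\Phi+\widehat H(X,D\Phi)\le0$ at each local maximum $(t,X)$ of $\widehat U-\Phi$. Supersolutions, solutions, and solutions of \eqref{E} are defined accordingly. We usually omit the words ``$L$-viscosity''.
\end{definition}

The lift of a continuous function on $[0,T]\times\PP$ is bounded and uniformly continuous. Also, $(\mathrm A_q)(1)$ gives
\begin{equation}\label{Hhat}
|\widehat H(X,P)-\widehat H(Y,Q)|\le2C_H(1+\|P\|+\|Q\|)(\|X-Y\|+\|P-Q\|).
\end{equation}
The comparison theorem of Crandall--Lions in Hilbert spaces therefore applies, in the following form.

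\begin{theorem}[\cite{CL}]\label{comp}
If $U_1$ is a subsolution and $U_2$ is a supersolution, then $U_1-U_2\le\max_{\PP}\big(U_1(0,\cdot)-U_2(0,\cdot)\big)$.
\end{theorem}

\subsection{Particle approximations}
Fix $N$ and put $H^0(x,p,\bm y)=H(x,p,m_{\bm y})$. For $\sigma\in(0,1]$, define $H^\sigma$ by mollifying $H^0$ at scale $\sigma$ in each of the variables $x,p,y^1,\dots,y^N$, with the same kernel, and adding $\sigma\sqrt{1+|p|^2}$. Then $H^\sigma$ is smooth and symmetric in $\bm y$, and $D^2_{pp}H^\sigma>0$. With constants independent of $N$ and $\sigma$,
\begin{equation}\label{Hs}
\begin{gathered}
c|p|^q-C\le H^\sigma\le C(1+|p|^2),\qquad|H^\sigma-H^0|\le C\sigma(1+|p|),\\
|D_xH^\sigma|+|D_pH^\sigma|+\|ND_{\bm y}H^\sigma\|_2\le C(1+|p|).
\end{gathered}
\end{equation}
For $\sigma\in[0,1]$, let $v=v^{N,\sigma}$ be the viscosity solution of
\begin{equation}\label{NHJ}
\partial_tv+\big\langle H^\sigma(x^i,ND_{x^i}v,\bm x)\big\rangle=0,\qquad v(0,\bm x)=G(m_{\bm x}).
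\end{equation}
We refer to \cite{CS,T} for the finite-dimensional theory. Let $L^\sigma(x,w,\bm y)=\sup_p\{p\cdot w-H^\sigma(x,p,\bm y)\}$. For $0\le\tau<t$, the Lax--Oleinik formula reads
\begin{equation}\label{LO}
v(t,\bm x)=\inf_{\bm x(t)=\bm x}\Big\{v(\tau,\bm x(\tau))+\int_\tau^t\big\langle L^\sigma(x^i(s),\dot x^i(s),\bm x(s))\big\rangle\,ds\Big\}.
\end{equation}

\begin{lemma}\label{unif}
There is $C$, independent of $N$ and $\sigma$, such that
\begin{equation}\label{holder}
|v(t,\bm x)-v(s,\bm y)|\le C\big(|t-s|+\dd(m_{\bm x},m_{\bm y})^{2/q'}\big).
\end{equation}
Moreover, the equation $\lambda^{N,\sigma}+\langle H^\sigma(x^i,ND_{x^i}\phi,\bm x)\rangle=0$ has, for some constant $\lambda^{N,\sigma}$, a Lipschitz solution $\phi^{N,\sigma}$ that satisfies \eqref{holder}, and
\begin{equation}\label{bdd}
|\lambda^{N,\sigma}|+|\phi^{N,\sigma}|+|v-\lambda^{N,\sigma}t|\le C.
\end{equation}
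\end{lemma}

\begin{proof}
We adapt \cite[Proposition 3.1]{BZ}. Since $\|NDv(0,\cdot)\|_2\le\mathrm{Lip}(G)$, the functions $v(0,\cdot)\pm Ct$ are a supersolution and a subsolution. By comparison, $|\partial_tv|\le C$, and then \eqref{Hs} gives $\|NDv\|_q\le C$. Hence
\[
|v(t,\bm x)-v(t,\bm y)|\le C\|\bm x-\bm y\|_{q'}\le C\|\bm x-\bm y\|_2^{2/q'}.
\]
As $v$ is symmetric, \eqref{holder} follows.

The discounted approximation \cite{LPV,T} provides $\lambda^{N,\sigma}$ and a symmetric $\phi^{N,\sigma}$ vanishing at the origin. Testing at the extrema of $\phi^{N,\sigma}$ bounds $\lambda^{N,\sigma}$, so that $\|ND\phi^{N,\sigma}\|_q\le C$. Finally, we compare $v$ with $\phi^{N,\sigma}+\lambda^{N,\sigma}t\pm C$.
\end{proof}

\begin{lemma}\label{limit}
Let $v^N$ solve the equation in \eqref{NHJ} with $\sigma=0$, and let $W$ be continuous. Suppose that, along a sequence $N\to\infty$, we have $\sup_{t\le T,\,\bm x}|v^N(t,\bm x)-W(t,m_{\bm x})|\to0$ for every $T$. Then $W$ solves the equation in \eqref{HJB}.
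\end{lemma}

\begin{proof}
This is the argument of \cite{GMS} and \cite[Proposition 3.2]{BZ}. Let $\widehat W-\Phi$ have a local maximum at $(t_0,X_0)$, and add $|t-t_0|^2+\|X-X_0\|^2$ to $\Phi$. Choose partitions $\mathcal F_N$ of $\Omega$ into $N$ sets of equal measure, such that $\mathbb E[Z|\mathcal F_N]\to Z$ for both $Z=X_0$ and $Z=D\Phi(t_0,X_0)$. Identify $(\R^d)^N$ with the $\mathcal F_N$-measurable elements of $\mathcal H$. On these subspaces, $v^N-\Phi$ has local maxima $(t_N,X_N)\to(t_0,X_0)$, at which
\[
\partial_t\Phi+\widehat H\big(X_N,\mathbb E[D\Phi|\mathcal F_N]\big)\le0.
\]
We pass to the limit using \eqref{Hhat}. Minima are treated in the same way.
\end{proof}

\begin{proposition}\label{wp}
Problem \eqref{HJB} has a unique solution $U$. It is the limit of $v^{N,0}$ in the sense of Lemma \ref{limit}, and it has the modulus of continuity in \eqref{holder}. Problem \eqref{E} has a continuous solution for exactly one $\lambda$, and $U-\lambda t$ is bounded. Finally, $v^{N,\sigma}\to v^{N,0}$ locally uniformly as $\sigma\to0$, and $\lambda=\lim_{N\to\infty}\lim_{\sigma\to0}\lambda^{N,\sigma}$.
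\end{proposition}

\begin{proof}
Extend $v^{N,0}$ and $\phi^{N,0}$ from empirical measures to $\PP$ by inf-convolution with $C\dd^{2/q'}$. Apply the Arzel\`a--Ascoli theorem and Lemma \ref{limit} to $v^{N,0}$ and to $\phi^{N,0}+\lambda^{N,0}t$. This gives solutions of \eqref{HJB} and \eqref{E}. By Theorem \ref{comp}, $U$ and $\lambda$ are unique and $U-\lambda t$ is bounded. Hence the full sequences $v^{N,0}$ and $\lambda^{N,0}$ converge. The limit of $v^{N,\sigma}$ as $\sigma\to0$ follows from the stability of viscosity solutions, and \eqref{bdd} then gives $\lambda^{N,\sigma}\to\lambda^{N,0}$.
\end{proof}

\section{The counterexample}\label{sec:counter}

Let $d$ and $q$ be as in Theorem \ref{counter}, so that $q'\ge4$. We write $x=(\theta,y)\in\T\times\T^{d-1}$ and $p=(p_1,p_\perp)$.

\subsection{The periodic orbit and the kinetic energy}
Choose pairwise disjoint balls $B(y_k,2r_k)\subset\T^{d-1}$, $k\ge0$, with $0<r_k\le1/8$. If $d\ge4$, we also require $\sum r_k^2=\infty$. This is possible because the slab $\{2^{-j-1}<y^1<2^{-j}\}$ then contains at least $c4^j$ disjoint balls of radius $2^{-j-3}$.

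Set $n_0=1$ and $a_0=-1$. For $k\ge1$ and integers $n_k$, define
\begin{equation}\label{param}
\e_k=r_k^2n_k^{-4},\qquad u_k=\e_kn_k^2,\qquad c_k=\e_kn_k^{q'},\qquad a_k=2n_k,\qquad b_k=a_k+2n_k^{q'-1}.
\end{equation}
We choose $n_1,n_2,\dots$ recursively, so large that
\begin{equation}\label{growth}
n_k\ge r_k^{-2},\qquad n_{k+1}\ge4b_k,\qquad u_{k+1}\le u_k/2,
\end{equation}
and, if $q'>4$, so large that $c_k\ge1$. If $q'=4$, then $c_k=r_k^2$. In both cases $\sum c_k=\infty$. We may therefore split $\{1,2,\dots\}$ into consecutive finite blocks $B_1,B_2,\dots$ and choose weights $\gamma_k$ with
\begin{equation}\label{weights}
0<\gamma_k\le c_k,\qquad\sum_{k\in B_j}\gamma_k=1\quad\text{for every }j.
\end{equation}

Note that $\sum_{k\ge1}\e_k\le\sum_{k\ge1}u_k\le1/8$. Put $\e_0=1-\sum_{k\ge1}\e_k$, and define
\[
m_s=\sum_{k\ge0}\e_k\,\delta_{(n_ks,\,y_k)}\quad(s\in\T),\qquad\Gamma=\{m_s:s\in\T\},\qquad\rho(m)=\dd(m,\Gamma).
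\]
Since $\sum_{k\ge0}\e_kn_k^2\le2$, the curve $s\mapsto m_s$ is Lipschitz. We also set
\begin{equation}\label{deficit}
E=-\sum_{k\ge0}\e_kn_ka_k=\e_0-2\sum_{k\ge1}u_k\in[\tfrac12,1].
\end{equation}

Let $\delta_j\in(0,1]$, $j\ge1$, be numbers that will be fixed in Lemma \ref{glue}. We call $h\in C^\infty(\R)$ \emph{admissible} if
\begin{equation}\label{adm}
\begin{gathered}
h(0)=0,\qquad h'(0)=2,\qquad0<h''\le1,\qquad h'(a_k)=n_k\ \ (k\ge0),\\
h'(b_k)\le n_k+\delta_j\ \ (k\in B_j,\ j\ge1).
\end{gathered}
\end{equation}

\begin{lemma}\label{hexists}
For any choice of $(\delta_j)$, there is an admissible $h$ with $h(p)\ge c|p|^q-C$.
\end{lemma}

\begin{proof}
Let $\psi(p)=p+2$ for $p\le1$. For $k\in B_j$, let $\psi(p)=n_k+\delta_j(p-a_k)/b_k$ on $[a_k-1,b_k+1]$. Interpolate affinely on the remaining intervals. By \eqref{growth}, the slopes on those intervals lie in $[1/4,1]$.

Let $h'$ be the convolution of $\psi$ with an even mollifier supported in $[-1,1]$, and let $h(0)=0$. Then $h'=\psi$ on $(-\infty,0]$ and on each $[a_k,b_k]$, so $h$ is admissible.

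On $[a_k-1,b_k+1]$ we have $p\le5n_k^{q'-1}$ and $\psi\ge n_k-1$. Since $(q-1)(q'-1)=1$, this gives $\psi(p)\ge cp^{q-1}$ there, with $c\le1/4$ independent of $k$. The same inequality holds at $p=1$. It extends to the remaining intervals because $\psi'\ge1/4$ on them. As $|h'-\psi|\le1$, the lower bound follows.
\end{proof}

For admissible $h$, define
\[
H_0(p)=h(p_1)+(1+|p_\perp|^2)^{2/3}-1,\qquad\lambda=\sum_{k\ge0}\e_k\big(a_kn_k-h(a_k)\big).
\]
Then $H_0(0)=0$ and $0<D^2H_0\le2\,\mathrm{Id}$. The transverse part of $H_0$ lies between $0$ and $|p_\perp|^{4/3}$. If $L_0$ is the Legendre transform of $H_0$ and $e_1$ is the first basis vector, then
\begin{equation}\label{action}
\lambda=\sum_{k\ge0}\e_kL_0(n_ke_1),
\end{equation}
and the series converges absolutely. We will see that $\lambda$ is the ergodic constant. For $P\in L^2(m;\R^d)$, put
\[
\HH(m,P)=\lambda+\int H_0(P)\,dm.
\]
This function is convex in $P$. It is Lipschitz on bounded sets of $L^2(m;\R^d)$, uniformly in $m$ and $h$.

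\emph{In the next two subsections, all constants are independent of $(\delta_j)$ and of the admissible $h$.} Constants denoted by $C$ are also independent of $m$, $k$, $j$ and $J$.

\subsection{A subsolution below the critical level}
Fix $\chi\in C_c^\infty(B(0,1);[0,1])$ with $\chi=1$ on $B(0,1/2)$, and put $\chi_k(y)=\chi((y-y_k)/r_k)^4$. Then
\begin{equation}\label{chi}
|D\chi_k|\le Cr_k^{-1}\chi_k^{3/4}.
\end{equation}
We call $\T\times B(y_k,r_k)$ the $k$-th \emph{tube}. The tubes are pairwise disjoint.

The function $z(m)=\int\chi_0(y)e^{2\pi i\theta}\,dm$ is Lipschitz, and $z(m_s)=\e_0e^{2\pi is}$. Fix $\eta_0\in(0,1)$ such that $|z|\ge1/2$ on $\mathcal O=\{\rho<\eta_0\}$, and define the phase
\[
\Theta=\tfrac1{2\pi}\arg z\colon\mathcal O\to\T.
\]
If $m_s$ is a point of $\Gamma$ nearest to $m$, then $|\Theta(m)-s|\le C\rho(m)$. Consequently,
\begin{equation}\label{near}
\dd(m,m_{\Theta(m)})\le C\rho(m),\qquad m\in\mathcal O.
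\end{equation}
For $m\in\mathcal O$ and $k\ge0$, set
\begin{gather*}
\varphi_k(x)=\frac{\chi_k(y)}{2\pi}\sin2\pi\big(\theta-n_k\Theta(m)\big),\\
\zeta_k(m)=\int\varphi_k\,dm,\qquad\mu_k(m)=\int\partial_\theta\varphi_k\,dm,\qquad M_k(m)=\int\chi_k\,dm.
\end{gather*}
Then $|\zeta_k|,|\mu_k|\le M_k$ and $\mu_0=|z|$, and $\zeta_k$ vanishes on $\Gamma$. Writing $D\varphi_k$ for the gradient in $x$, the chain rule gives
\begin{equation}\label{deriv}
D_m\Theta=\mu_0^{-1}D\varphi_0,\qquad D_m\zeta_k=D\varphi_k-n_k\mu_kD_m\Theta.
\end{equation}

\begin{lemma}\label{basic}
For $m\in\mathcal O$, $k\ge0$ and $b\in\R$,
\begin{gather}
|\mu_k-\e_k|+|M_k-\e_k|\le Cr_k^{-2}\rho^2,\label{mass}\\
\Big|\int H_0(bD\varphi_k)\,dm-\e_kh(b)\Big|\le C\big(1+b^2+|b/r_k|^{4/3}\big)r_k^{-2}\rho^2.\label{tube}
\end{gather}
\end{lemma}

\begin{proof}
Let $\bar x$ be an atom of $m_{\Theta(m)}$. Put $\iota=1$ if it is the $k$-th atom and $\iota=0$ otherwise. For every $x=(\theta,y)$,
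\[
|\partial_\theta\varphi_k(x)-\iota|+|\chi_k(y)-\iota|+\mathbf 1_{\{D\chi_k(y)\ne0\}}\le Cr_k^{-2}|x-\bar x|^2.
\]
Indeed, the left side is bounded. If $|x-\bar x|<r_k/2$, then $\chi_k=\iota$ near $y$, and we use $1-\cos t\le t^2/2$.

Integrating against an optimal coupling and using \eqref{near}, we obtain \eqref{mass}. Since $|h'(p)|\le2+|p|$, we also have
\[
|H_0(bD\varphi_k)-h(b\iota)|\le(2+|b|)|b|\,|\partial_\theta\varphi_k-\iota|+C|b/r_k|^{4/3}\mathbf 1_{\{D\chi_k\neq0\}},
\]
and \eqref{tube} follows in the same way.
\end{proof}

We now give the $k$-th atom the momentum $a_k$, and switch this momentum off when its tube holds too much mass. Fix a smooth $\beta\colon\R\to[0,1]$ with $\beta=1$ on $(-\infty,2]$ and $\beta=0$ on $[3,\infty)$. Define
\[
\Psi=\sum_{k\ge1}a_k\,\beta(M_k/\e_k)\,\zeta_k,\qquad\Pi=D_m\Psi-E\,D_m\Theta.
\]

\begin{lemma}\label{base}
The function $\Psi$ is $C^1$ on $\mathcal O$, is bounded with bounded derivative, and vanishes on $\Gamma$. Moreover,
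\[
\HH(m,\Pi)\le-E+C\rho(m),\qquad m\in\mathcal O.
\]
\end{lemma}

\begin{proof}
By \eqref{deriv}, the derivative of the $k$-th term of $\Psi$ is $P_k-\tau_kD_m\Theta$, where
\[
P_k=a_k\beta\,D\varphi_k+a_k\e_k^{-1}\beta'\,\zeta_k\,D\chi_k,\qquad\tau_k=a_kn_k\beta\,\mu_k,
\]
and $\beta,\beta'$ are evaluated at $M_k/\e_k$. The field $P_k$ is supported in the $k$-th tube. Both $P_k$ and $\tau_k$ vanish unless $M_k\le3\e_k$. In that case, the first component of $P_k$ is bounded by $2n_k\chi_k$, and by \eqref{chi} the transverse component is bounded by $Cn_kr_k^{-1}\chi_k^{3/4}$. By \eqref{growth}, $(n_k/r_k)^{4/3}\le n_k^2$, so $|H_0(P_k)|\le Cn_k^2\chi_k$. In all cases, therefore,
\begin{equation}\label{crude}
\|P_k\|_{L^2(m)}\le Cn_kr_k^{-1}\sqrt{\e_k}=\frac C{n_k},\qquad\int|H_0(P_k)|\,dm+|\tau_k|\le Cu_k.
\end{equation}
The $k$-th term of $\Psi$ is itself at most $6\e_kn_k$ in absolute value. Thus the series converges in $C^1$, which proves the first assertion.

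Next we claim that, for $k\ge1$,
\begin{equation}\label{key}
\Big|\int H_0(P_k)\,dm-\e_kh(a_k)\Big|+|\tau_k-\e_kn_ka_k|\le C\min\{u_k,\rho^2/u_k\}.
\end{equation}
The bound $Cu_k$ follows from \eqref{crude}. For the other bound, note that $n_k^2r_k^{-2}=1/u_k$. If $M_k\le2\e_k$, then $P_k=a_kD\varphi_k$ and $\tau_k=a_kn_k\mu_k$, and Lemma \ref{basic} applies. If $M_k>2\e_k$, then \eqref{mass} gives $\e_k\le Cr_k^{-2}\rho^2$, that is, $u_k\le C\rho^2/u_k$. This proves \eqref{key}.

Since $u_{k+1}\le u_k/2$, summing separately over $u_k\le\rho$ and $u_k>\rho$ gives
\[
\sum_{k\ge1}\min\{u_k,\rho^2/u_k\}\le4\rho.
\]
Now $\Pi=bD\varphi_0+\sum_{k\ge1}P_k$, where $b=-\mu_0^{-1}(E+\sum_{k\ge1}\tau_k)$. By \eqref{deficit}, \eqref{mass} and \eqref{key}, we have $|b-a_0|\le C\rho$. The tubes are disjoint and $H_0(0)=0$. Using \eqref{tube} for $k=0$ and \eqref{key} for $k\ge1$, we conclude that
\[
\HH(m,\Pi)\le\lambda+\sum_{k\ge0}\e_kh(a_k)+C\rho=-E+C\rho.\qedhere
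\]
\end{proof}

\subsection{Storing energy in the fast atoms}
Set $\xi_0=0$ and
\[
\xi_j=\sum_{k\in B_j}\frac{\gamma_k}{\e_kn_k}\,\zeta_k,\qquad\Theta_j=\Theta+\xi_j\qquad(j\ge1).
\]
Near $\Gamma$, the function $\Theta_j$ is essentially the phase as read from the atoms of the block $B_j$.

\begin{lemma}\label{store}
For each $j\ge1$ there is $\bar\eta_j>0$ such that, if $\rho(m)<\bar\eta_j$ and $\alpha\in[0,2]$, then
\[
\HH(m,\Pi+\alpha D_m\Theta_j)\le\alpha-E+C\rho(m)+2\delta_j.
\]
\end{lemma}

\begin{proof}
We write $O_j$ for bounds whose constants may depend on $j$. By \eqref{deriv} and \eqref{weights},
\[
D_m\Theta_j=\sum_{k\in B_j}\frac{\gamma_k}{\e_kn_k}D\varphi_k+\sum_{k\in B_j}\gamma_k\Big(1-\frac{\mu_k}{\e_k}\Big)D_m\Theta.
\]
By \eqref{mass}, the second sum is $O_j(\rho^2)$, and so is its effect on $\HH$.

If $\rho$ is small enough, then $M_k\le2\e_k$ for all $k\in B_j$. On the $k$-th tube, adding $\alpha D_m\Theta_j$ then replaces $a_kD\varphi_k$ by $\tilde a_kD\varphi_k$, where
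\[
\tilde a_k=a_k+\frac{\alpha\gamma_k}{\e_kn_k}.
\]
Since $\gamma_k\le c_k$, we have $\tilde a_k\in[a_k,b_k]$. By \eqref{adm},
\[
\e_k\big(h(\tilde a_k)-h(a_k)\big)\le\frac{\alpha\gamma_k}{n_k}h'(b_k)\le\alpha\gamma_k(1+\delta_j).
\]
Summing over $k\in B_j$ and using \eqref{tube}, we obtain
\[
\HH(m,\Pi+\alpha D_m\Theta_j)\le\HH(m,\Pi)+\alpha+2\delta_j+O_j(\rho^2).
\]
For $\bar\eta_j$ small, the last term is at most $\rho$. Lemma \ref{base} completes the proof.
\end{proof}

The error $\delta_j$ is positive because $h$ is strictly convex. We remove it by passing to later blocks as $m$ approaches $\Gamma$.

For $\eta>0$, a \emph{cutoff at scale $\eta$} is a $C^1$ function $\kappa\colon\PP\to[0,1]$ with bounded derivative, equal to $1$ on $\{\rho\le\eta/4\}$ and to $0$ on $\{\rho\ge\eta/2\}$. To obtain one, approximate $\rho$ within $\eta/16$ by a polynomial and compose with a smooth function.

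\begin{lemma}\label{glue}
There exist $\eta_*\in(0,\eta_0/4)$, a sequence $\delta_j\to0$ in $(0,1]$, and $C^1$ functions $S_J\colon\mathcal O\to\R$, $J\ge1$, each bounded with bounded derivative, with the following properties.
\begin{enumerate}
\item[(i)] $S_J=0$ on $\Gamma$, $S_J=S_1$ on $\{\rho>\eta_*/2\}$, and $(S_J)$ converges uniformly.
\item[(ii)] If $h$ is admissible for this sequence $(\delta_j)$, $\rho(m)<\eta_*$ and $\alpha\in[0,2]$, then
\[
\HH\big(m,\Pi+\alpha D_m(\Theta+S_J)\big)\le\alpha-E+C\rho(m)+2\delta_J.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1.} (Construction) Take $0<\eta_1<\min\{\eta_0/4,\bar\eta_1\}$. Given $\eta_j$, let $\kappa_j$ be a cutoff at scale $\eta_j$.

The fields $\Pi+\alpha D_m\Theta_{j-1}$ and $\Pi+\alpha D_m\Theta_j$, with $\Theta_0=\Theta$, are bounded in $L^2(m)$ by a constant depending only on $j$. We can therefore choose $\ell_j\in(0,2^{-j})$ so that adding a field of norm at most $4\ell_j\sup\|D_m\kappa_j\|$ to any convex combination of these two fields changes $\HH$ by at most $\eta_j/4$.

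Let $\omega_j\in C^\infty(\R)$ satisfy $0\le\omega_j'\le1$, $|\omega_j|\le2\ell_j$, and $\omega_j(t)=t$ for $|t|\le\ell_j$. Since $\xi_j-\xi_{j-1}$ vanishes on the compact set $\Gamma$, we can choose $0<\eta_{j+1}<\min\{\eta_j/4,\bar\eta_{j+1}\}$ such that $|\xi_j-\xi_{j-1}|<\ell_j$ on $\{\rho<\eta_{j+1}\}$.

None of these choices depends on $h$ or on $(\delta_j)$. We now set
\[
\delta_j=\eta_{j+2},\qquad\eta_*=\eta_2,\qquad S_J=\sum_{j=1}^J\kappa_j\,\omega_j(\xi_j-\xi_{j-1}).
\]
Property (i) is immediate.

\textit{Step 2.} (Proof of (ii)) On $\{\rho<\eta_{J+1}\}$ the sum telescopes to $\xi_J$, and Lemma \ref{store} applies. Otherwise, $\eta_{j+1}\le\rho(m)<\eta_j$ for some $2\le j\le J$. Near such an $m$ we have $S_J=\xi_{j-1}+\kappa_j\omega_j(\xi_j-\xi_{j-1})$, and hence
\[
D_m(\Theta+S_J)=(1-\vartheta)D_m\Theta_{j-1}+\vartheta D_m\Theta_j+\omega_j\,D_m\kappa_j,\qquad\vartheta=\kappa_j\omega_j'\in[0,1].
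\]
The last term vanishes unless $\rho\ge\eta_j/4$. By the choice of $\ell_j$, it changes $\HH$ by at most $\rho$. By convexity and Lemma \ref{store}, the left side in (ii) is at most
\[
\alpha-E+C\rho+2\max\{\delta_{j-1},\delta_j\}.
\]
This is enough, because $\max\{\delta_{j-1},\delta_j\}=\eta_{j+1}\le\rho(m)$.
\end{proof}

\subsection{Proof of Theorem \ref{counter}}
Take $(\delta_j)$ from Lemma \ref{glue}, and then $h$ from Lemma \ref{hexists}. Let $F=K\rho$, where $K$ is chosen in Step 1. Since $q\le4/3$, the Hamiltonian $H_0-F$ satisfies $(\mathrm A_q)$.

\textit{Step 1.} (Travelling subsolutions) Let $g(s)=\cos(2\pi s)/(4\pi)$, and let $\kappa_0$ be a cutoff at scale $\eta_0$. Define
\[
w_J(t,\cdot)=\kappa_0\big[\Psi+E\,S_J+g(\Theta+S_J-t)\big]
\]
on $\mathcal O$, and $w_J=0$ elsewhere. These functions are $C^1$. They converge uniformly to a continuous function $w$, and
\begin{equation}\label{wave}
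w(t,m_s)=g(s-t).
\end{equation}

On $\{\rho<\eta_*\}$, put $\alpha=E+g'(\Theta+S_J-t)$. By \eqref{deficit} and $|g'|\le1/2$, we have $\alpha\in[0,2]$. Moreover,
\[
\partial_tw_J=E-\alpha,\qquad D_mw_J=\Pi+\alpha D_m(\Theta+S_J).
\]
Lemma \ref{glue} thus gives $\partial_tw_J+\HH(m,D_mw_J)\le C\rho+2\delta_J$ on this set. Near $\{\rho\ge\eta_*\}$ we have $w_J=w_1$, so there the same expression is bounded independently of $J$. Hence there is $K$ such that, for all $J$,
\[
\partial_tw_J+\lambda+\int H_0(D_mw_J)\,dm\le K\rho(m)+2\delta_J\qquad\text{on }\R\times\PP.
\]
In other words, $w_J+(\lambda-2\delta_J)t$ is a classical subsolution, and therefore an $L$-viscosity subsolution.

\textit{Step 2.} (Lower bound) Choose a polynomial $G$ with $|G-w(0,\cdot)|\le\eta$. Apply Theorem \ref{comp} and let $J\to\infty$. This gives $U\ge w+\lambda t-\eta$, and by \eqref{wave},
\[
U(t,m_0)\ge g(-t)+\lambda t-\eta.
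\]

\textit{Step 3.} (Upper bound) Fix $t$. For $s\in[0,t]$, let $\lfloor N\e_k\rfloor$ particles follow the $k$-th atom of $m_{s-t}$ for each $k\ge1$, and let the remaining particles follow the atom $k=0$. As $N\to\infty$, their empirical measure tends to $m_{s-t}$ uniformly in $s$. Also, $\langle L_0(\dot x^i)\rangle\to\lambda$, by \eqref{action} and dominated convergence. Since $F=0$ on $\Gamma$, formula \eqref{LO} and Proposition \ref{wp} give
\[
U(t,m_0)\le G(m_{-t})+\lambda t\le g(-t)+\lambda t+\eta.
\]
The two bounds prove \eqref{osc}. By Proposition \ref{wp}, they also identify $\lambda$ as the ergodic constant.\qed

\section{Proof of the convergence theorem}\label{sec:conv}

We work under the assumptions of Theorem \ref{conv}, with $\sigma\in(0,1]$. All constants are independent of $N$, $\sigma$ and $t$. Adding a constant to $H$ changes $U$ only by a multiple of $t$, so we may assume
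\begin{equation}\label{pos}
H^\sigma\ge c(1+|p|^q).
\end{equation}
By duality, $c|w|^2-C\le L^\sigma(x,w,\bm y)\le C|w|^{q'}$.

Let $(t,\bm x)$, with $t\ge1$, be a point where $v=v^{N,\sigma}$ is differentiable. We use the following classical facts about smooth Tonelli Hamiltonians \cite[Chapter 6]{CS}. The infimum in \eqref{LO} with $\tau=0$ is attained. Every minimizer $\bm x(\cdot)$ is smooth, is optimal on all subintervals, and has momenta $P^i$ with
\begin{equation}\label{ham}
\begin{gathered}
\dot x^i=D_pH^\sigma(x^i,P^i,\bm x),\qquad\dot P^i=-D_xH^\sigma(x^i,P^i,\bm x)-f^i,\\
f^i=\sum_{j=1}^ND_{y^i}H^\sigma(x^j,P^j,\bm x).
\end{gathered}
\end{equation}
Write $\mathcal E_i(s)=H^\sigma(x^i(s),P^i(s),\bm x(s))$ for the energy of the $i$-th particle. The mean energy is conserved, and
\begin{equation}\label{energy}
\langle\mathcal E_i(s)\rangle=-\partial_tv(t,\bm x)\le C.
\end{equation}
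We fix one minimizer from now on.

\subsection{Higher integrability of the energy}
Let $I=[\tau,\tau+1]\subset[0,t]$ and $\ell_i=1+\int_I|\dot x^i|^2\,ds$.

\begin{lemma}\label{weak}
For all $\Lambda>0$, we have $\langle\mathbf 1_{\{\ell_i>\Lambda\}}\rangle\le C\Lambda^{-2}$. In particular, $\langle\ell_i^{\,r}\rangle\le C_r$ for every $r<2$.
\end{lemma}

\begin{proof}
Let $A\subset\{1,\dots,N\}$ and $a=|A|/N$. It suffices to show that
\begin{equation}\label{drop}
\langle\mathbf 1_A\ell_i\rangle\le C\sqrt a,
\end{equation}
since we may then take $A=\{i:\ell_i>\Lambda\}$. Put $\mathcal A_i=\int_IL^\sigma(x^i,\dot x^i,\bm x)\,ds$, so that $\mathcal A_i\ge c\ell_i-C$. By optimality and \eqref{holder},
\[
\langle\mathcal A_i\rangle=v(\tau+1,\bm x(\tau+1))-v(\tau,\bm x(\tau))\le C.
\]
We may therefore assume that $a$ is small.

Define $\bm y$ on $I$ as follows. For $i\notin A$, let $y^i=x^i$. For $i\in A$, let $y^i$ be a shortest constant-speed path in $\T^d$ with the same endpoints as $x^i$. Then $\|\bm y-\bm x\|_2\le\sqrt{da}$. By \eqref{Hs} and \eqref{pos}, at every time in $I$,
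\[
H^\sigma(x,p,\bm y)\ge\vartheta H^\sigma(x,p,\bm x)\quad\text{for all }x,p,\qquad\text{where }\vartheta=1-C\sqrt a\ge\tfrac12.
\]
Taking Legendre transforms gives $L^\sigma(x,\vartheta w,\bm y)\le\vartheta L^\sigma(x,w,\bm x)$.

Now traverse $\bm y$ with its speed multiplied by $\vartheta$. This takes time $1/\vartheta$, and the action is at most $\langle\mathbf 1_{A^c}\mathcal A_i\rangle+Ca$. By \eqref{LO} and \eqref{holder}, the action is at least
\[
v(\tau+1/\vartheta,\bm x(\tau+1))-v(\tau,\bm x(\tau))\ge\langle\mathcal A_i\rangle-C\sqrt a.
\]
Hence $\langle\mathbf 1_A\mathcal A_i\rangle\le C\sqrt a$, and \eqref{drop} follows.
\end{proof}

\begin{lemma}\label{higher}
There is $\gamma>0$, depending only on $q$ and $d$, such that $\int_I\langle\mathcal E_i^{1+\gamma}\rangle\,ds\le C$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, \eqref{Hs}, \eqref{pos} and \eqref{energy},
\[
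\|\bm f\|_2\le C\langle1+|P^i|\rangle\le C.
\]
Thus $F_i=\int_I|f^i|\,ds$ satisfies $\langle F_i^2\rangle\le C$. By \eqref{ham} and Gr\"onwall's lemma,
\[
\max_I|P^i|\le C\big(1+\min_I|P^i|+F_i\big).
\]
Convexity in $p$ gives
\begin{equation}\label{fenchel}
\mathcal E_i\le H^\sigma(x^i,0,\bm x)+P^i\cdot\dot x^i\le C+|P^i||\dot x^i|.
\end{equation}
For $\gamma\le1$, it follows that
\begin{equation}\label{Z}
\|\mathcal E_i\|_{L^{1+\gamma}(I)}\le C(1+F_i)\ell_i^{1/2}+C\ell_i^{1/2}\min_I|P^i|.
\end{equation}
By Lemma \ref{weak} and H\"older's inequality, the first term has bounded moments of every order less than $4/3$. It remains to treat the second term.

\textit{Case $q>4/3$.} By \eqref{pos} and \eqref{fenchel}, $|P^i|\le C(1+|\dot x^i|)^{q'-1}$. At some time in $I$ we have $|\dot x^i|\le\ell_i^{1/2}$. The second term in \eqref{Z} is thus at most $C\ell_i^{q'/2}$. Since $q'/2<2$, Lemma \ref{weak} gives the result.

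\textit{Case $d=1$.} We use the classical non-crossing argument for minimizers. Suppose that $x^i(s_0)=x^j(s_0)$ for some $s_0\in(0,t)$. Exchanging the two particles on $[0,s_0]$ changes neither the action nor the initial cost, so it produces another minimizer. That minimizer solves \eqref{ham} and agrees with $\bm x(\cdot)$ on $[s_0,t]$, hence everywhere. Thus $x^i=x^j$ on $[0,s_0]$, and then on $[0,t]$ by symmetry and uniqueness for \eqref{ham}.

Any two particles therefore either coincide or never meet in $(0,t)$. It follows that the displacements $\int_I\dot x^i\,ds$ differ from one another by at most $1$. Their mean is bounded by Lemma \ref{weak}, so each of them is bounded. By the mean value theorem, $\min_I|\dot x^i|\le C$. Then $\min_I|P^i|\le C$ by \eqref{pos} and \eqref{fenchel}, and the second term in \eqref{Z} is absorbed by the first.
\end{proof}

\subsection{Asymptotic monotonicity}
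As in Fathi's proof \cite{F}, we compare the energy of a long minimizer with the critical level.

\begin{proposition}\label{AMP}
For every $\eta>0$ there is $t_\eta$ such that
\[
U(t+s,m)-U(t,m)\ge(\lambda-\eta)s\qquad\text{for all }t\ge t_\eta,\ s\ge0,\ m\in\PP.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{wp} and \eqref{energy}, it suffices to prove that $\langle\mathcal E_i\rangle\le-\lambda^{N,\sigma}+\eta$ for $t\ge t_\eta$ and $\sigma\le\sigma_\eta$, where $t_\eta$ and $\sigma_\eta$ do not depend on $N$ or $\bm x$.

Mollifying $\phi^{N,\sigma}$ and using convexity, we find a smooth $\phi$ with $|\phi|\le C$ such that, everywhere on $(\T^d)^N$,
\[
\big\langle H^\sigma(x^i,ND_{x^i}\phi,\bm x)\big\rangle\le-\lambda^{N,\sigma}+1/t.
\]
Along the minimizer, put $Q^i=ND_{x^i}\phi(\bm x)$ and $H_i(p)=H^\sigma(x^i,p,\bm x)$, and define
\[
D_i=H_i(Q^i)-H_i(P^i)-\dot x^i\cdot(Q^i-P^i).
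\]
Since $\dot x^i=DH_i(P^i)$, convexity gives
\begin{equation}\label{mid}
D_i\ge H_i(P^i)+H_i(Q^i)-2H_i\big(\tfrac12(P^i+Q^i)\big)\ge0.
\end{equation}
On the other hand,
\[
\langle D_i\rangle=\langle H_i(Q^i)\rangle+\langle L^\sigma(x^i,\dot x^i,\bm x)\rangle-\frac{d}{ds}\phi(\bm x).
\]
By \eqref{bdd}, it follows that $\int_0^t\langle D_i\rangle\,ds\le C$. Choose a unit interval $I\subset[0,t]$ with $\int_I\langle D_i\rangle\,ds\le C/t$.

Let $\nu$ be the uniform probability measure on $I\times\{1,\dots,N\}$, and let $S=\{H_i(P^i)>H_i(Q^i)+\eta/2\}$. Since $H_i\ge0$, Lemma \ref{higher} and H\"older's inequality give
\begin{equation}\label{final}
\langle\mathcal E_i\rangle=\int H_i(P^i)\,d\nu\le-\lambda^{N,\sigma}+\frac1t+\frac\eta2+C\nu(S)^{\gamma/(1+\gamma)}.
\end{equation}

We now estimate $\nu(S)$. Let $R\ge1$. By \eqref{pos}, we have $\nu(|P^i|+|Q^i|>R)\le C/R$. On the rest of $S$, we have $|P^i-Q^i|\ge c\eta/R$ by \eqref{Hs}. By strict convexity and compactness, there is $b>0$, depending only on $H$, $\eta$ and $R$, such that
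\[
H(x,p,m)+H(x,\bar p,m)-2H\big(x,\tfrac12(p+\bar p),m\big)\ge2b
\]
whenever $|p|+|\bar p|\le R$ and $|p-\bar p|\ge c\eta/R$. For small $\sigma$, \eqref{Hs} and \eqref{mid} then give $D_i\ge b$ on this part of $S$. Hence
\[
\nu(S)\le\frac CR+\frac C{bt}.
\]
In \eqref{final}, we first choose $R$ large, and then $\sigma$ small and $t$ large.
\end{proof}

\subsection{Proof of Theorem \ref{conv}}
The remaining argument is that of \cite{BS,BZ}. By Proposition \ref{wp}, $W=U-\lambda t$ is bounded and uniformly continuous. Choose $T_n\to+\infty$ such that $W(T_n,\cdot)$ converges uniformly. By Theorem \ref{comp}, $W(T_n+\cdot,\cdot)$ converges uniformly on $[0,+\infty)\times\PP$ to some $W^\infty$.

By Proposition \ref{AMP}, $W^\infty$ is nondecreasing in time. It is also bounded and has the modulus \eqref{holder}. It therefore converges uniformly, as $t\to+\infty$, to a function $V$ with the stated H\"older regularity. Since
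\[
\limsup_{t\to+\infty}\|W(t,\cdot)-V\|_\infty\le\|W(T_n+\cdot,\cdot)-W^\infty\|_\infty\qquad\text{for every }n,
\]
we obtain \eqref{LT}.

Finally, if $N_n\to\infty$ fast enough, then $v^{N_n,0}(n+\cdot,\cdot)-\lambda n$ converges to $V+\lambda t$ in the sense of Lemma \ref{limit}. Thus $V+\lambda t$ solves the equation in \eqref{HJB}. Using test functions of the form $\Phi(X)+\lambda t$, we see that $V$ solves \eqref{E}.\qed

\begin{remark}
The failure in Theorem \ref{counter} requires a gap between the lower and upper growth rates. Suppose that $H$ satisfies $(\mathrm A_q)$ and also $H\le C(1+|p|^r)$, with $q\le r\le2$. Then $L^\sigma\ge c|w|^{r'}-C$, so Lemma \ref{weak} holds with $\ell_i=1+\int_I|\dot x^i|^{r'}ds$. In \eqref{Z}, the factor $\ell_i^{1/2}$ becomes $\ell_i^{1/r'}$, and the second term is at most $C\ell_i^{q'/r'}$. The proof therefore gives \eqref{LT} whenever $q'<2r'$. This covers, for instance, $H=|p+p_0|^q-F(m)$ with $F$ Lipschitz, for every $q\in(1,2]$ and every $d$.
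\end{remark}

\end{document}
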